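# Multigraph Augmentation under General Edge-Connectivity Requirements, Up to Half of Which Must Survive a Vertex Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given an undirected multigraph, a set $T$ of terminals and a set $S$ of vertices that may fail. The task is to add the fewest edges so that every two terminals $x,y$ are joined by $r(x,y)$ edge-disjoint paths, and by $r_v(x,y)$ such paths after any one vertex $v\in S-\{x,y\}$ is deleted. We give a min-max formula and a polynomial time algorithm for all integer requirements with $r\ge 2$ and $1\le r_v\le r/2$. The problem of Ishii, Nagamochi and Ibaraki, which combines biconnectivity with general edge-connectivity requirements, is the case $T=S=V$, $r_v\equiv1$. The $(2k,k)$-connectivity augmentation problem is the case $T=S=V$, $r\equiv 2k$, $r_v\equiv k$. We also show that the problem becomes NP-hard if $1/2$ is replaced by any larger constant. Finally, combining general edge-connectivity requirements with $k$-vertex-connectivity is NP-hard for every fixed $k\ge4$.

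**Keywords:** undirected multigraph, local edge-connectivity, vertex failure, graph augmentation, edge-splitting, min-max theorem.

## 1 Introduction

Throughout, $G=(V,E)$ is an undirected multigraph on $n$ vertices, and $\lambda_G(x,y)$ is the largest number of edge-disjoint paths between $x$ and $y$. An augmentation problem asks for a smallest set $F$ of new edges such that $G+F$ meets given connectivity requirements. Any two vertices may be joined, and parallel edges are allowed.

For edge-connectivity, Watanabe and Nakamura [18] solved the case of a uniform requirement. Frank [4] solved the case of arbitrary requirements $\lambda_{G+F}(x,y)\ge r(x,y)$ by means of Mader's edge-splitting theorem [15].

For vertex-connectivity, Eswaran and Tarjan [3] solved biconnectivity augmentation. Jackson and Jordán [13] solved $k$-vertex-connectivity augmentation for every fixed $k$, and Végh [17] solved the problem of raising the connectivity by one. Requirements that vary from pair to pair are harder. Nagamochi and Ishii [16] showed NP-hardness when two vertex-disjoint paths are demanded for an arbitrary list of pairs.

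Several papers treat link failures and node failures together. Ishii, Nagamochi and Ibaraki [12] studied the problem EVAP$(r,k)$ of meeting $r$ while making the graph $k$-vertex-connected. For $k=2$ and arbitrary $r$ they obtained a min-max formula and a polynomial time algorithm. They also solved the case $k=3$ when $r$ is a fixed constant [11]. Hsu and Kao [10] handled requirements of value two on two specified vertex sets. Durand de Gevigney and Szigeti [2] gave a min-max formula for making a graph *$(2k,k)$-connected*, that is, $2k$-edge-connected and still $k$-edge-connected after the deletion of any vertex. Hörsch and Szigeti [9] gave an efficient algorithm for that problem.

The closest results are [12] and [2]. In [12] the requirement on the intact graph is arbitrary, but only a single path is guaranteed after a vertex fails. In [2] more paths are guaranteed, but all requirements are uniform. Here both requirements may depend on the pair, and the second may also depend on the failed vertex.

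An instance of the *edge-connectivity augmentation problem with a vertex failure*, EFAP, consists of $G$, a set $T\subseteq V$ of terminals, a set $S\subseteq V$, an integer function $r$ on the pairs of $T$, and an integer function $r_v$ on the pairs of $T-v$ for each $v\in S$. A set $F$ of new edges is *feasible* if
$$\lambda_{G+F}(x,y)\ge r(x,y)\qquad\text{and}\qquad \lambda_{(G+F)-v}(x,y)\ge r_v(x,y)\quad (v\in S)$$
for all pairs on which these functions are defined. Except in Section 8, we assume that for all such pairs
$$r(x,y)\ge2\qquad\text{and}\qquad 1\le r_v(x,y)\le r(x,y)/2. \tag{1.1}$$

Under (1.1), we prove that the optimum is the larger of two lower bounds and that an optimal solution can be found in polynomial time (Theorem 3.1). The min-max formulas of [12] and [2] are special cases. We do not improve the running times of [12] and [9] for those cases.

We also prove that the factor $1/2$ in (1.1) cannot be increased unless P = NP (Theorem 8.1). The other natural extension of [12], to EVAP$(r,k)$ with larger $k$, turns out to be NP-hard for every fixed $k\ge 4$ (Theorem 8.2).

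We use the extend-and-split method of Frank [4] and, as in [2], cuts with a one-vertex wall. The main new tools are an uncrossing lemma for cuts with different walls and different requirements (Lemma 2.2), and a completion argument (Property 3.4) that replaces the edge switching of [12]. Other borrowed ideas are credited where they are used.

Section 2 contains definitions, lower bounds and the uncrossing lemma. Section 3 presents the algorithm, and Sections 4–7 justify its four steps. Section 8 gives the hardness results, and Section 9 concludes.

## 2 Preliminaries

### 2.1 Definitions

For disjoint $X,Y\subseteq V$, let $c_G(X,Y)$ be the number of edges between $X$ and $Y$, and let $c_G(X)=c_G(X,V-X)$.

A *cut* is an ordered pair $A=(A_0,A_1)$ of disjoint vertex sets, its *sides*, with two properties. Each side contains a terminal, and the *wall* $W_A=V-A_0-A_1$ is empty or a single vertex of $S$. We identify $\{v\}$ with $v$ and put $r_\emptyset=r$. An edge *crosses* $A$ if it joins the two sides. The *size*, *requirement* and *deficiency* of $A$ are
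$$c(A)=c_G(A_0,A_1),\qquad R(A)=\max\{r_{W_A}(x,y)\mid x\in A_0\cap T,\ y\in A_1\cap T\},\qquad \delta_G(A)=R(A)-c(A).$$
Terminals $a_0\in A_0$, $a_1\in A_1$ that attain $R(A)$ form a *critical pair* of $A$.

A cut is *deficient* if its deficiency is positive, and a side of such a cut is a *deficient side*. By Menger's theorem, $F$ is feasible if and only if $G+F$ has no deficient cut. We omit the subscript $G$ when the graph is clear.

### 2.2 Lower Bounds

Define
$$\alpha(G)=\max\sum_i\delta(X_i,X_i^*),$$
where the maximum is over all families of cuts $(X_i,X_i^*)$ whose first sides $X_i$ are pairwise disjoint. The walls may differ, and the family may be empty.

For $v\in S$, let $\gamma_v(G)$ be the least number of edges whose addition to $G-v$ meets $r_v$. This is an ordinary edge-connectivity augmentation problem, and Frank [4] gave a min-max formula and a polynomial time algorithm for it. Put $\beta(G)=\max_{v\in S}\gamma_v(G)$, with $\beta(G)=0$ if $S=\emptyset$.

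**Lemma 2.1 (Lower Bound)** *Every feasible $F$ satisfies $|F|\ge\max\{\lceil\alpha(G)/2\rceil,\beta(G)\}$.*

**Proof:** The edges of $F$ have at least $\delta(X_i,X_i^*)$ ends in each $X_i$. The edges of $F$ not incident to $v$ meet $r_v$ in $G-v$. □

The bound $\beta$ does more than count components. Join a vertex $v$ by four edges to each of $x_1,x_2,y_1,y_2$, and let $T=V$, $S=\{v\}$ and $r\equiv4$. Let $r_v(x_1,x_2)=2$ and $r_v=1$ otherwise. Then $\alpha=6$, and three edges suffice to connect $G-v$, but $\gamma_v=4$.

### 2.3 Edge-Splitting

An *extension* of $G$ is a function $\mu:T\to\mathbb Z_{\ge0}$ such that $\mu(X)\ge\delta(X,X^*)$ for every cut $(X,X^*)$. Here $\mu(X)$ is the sum of $\mu$ over $X\cap T$. Reversing the cut shows that $\mu(X^*)\ge\delta(X,X^*)$ as well. Let $G^\mu$ be $G$ together with a new vertex $s$, joined to each terminal $t$ by $\mu(t)$ edges. Then $\mu$ is an extension exactly when $G^\mu$ meets $r$ and every $G^\mu-v$ meets $r_v$.

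An extension is *minimal* if none of its values can be lowered. A cut $(X,X^*)$, and also the set $X$, is *tight* if $\mu(X)=\delta(X,X^*)>0$. If $\mu$ is minimal, every vertex of its support lies in a tight set.

*Splitting* two distinct vertices $u,u'$ of the support means adding the edge $(u,u')$ to $G$ and lowering $\mu(u)$ and $\mu(u')$ by one. The pair is *admissible* if the result is an extension of the new graph. We use Mader's theorem in the following form (see [5]).

**Theorem 2.1** [15] *Let $s$ be a vertex of even degree in a multigraph, and suppose that no bridge is incident to $s$. Then the edges at $s$ can be paired so that replacing each pair $(s,u),(s,u')$ by an edge $(u,u')$, possibly a loop, preserves $\lambda(x,y)$ for all $x,y\neq s$.*

Such a *complete splitting* can be computed in polynomial time [4, 6].

### 2.4 Uncrossing

The *corners* of two cuts $A$ and $B$ are the pairs
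$$Q_{ij}=(A_i\cap B_j,\ A_{1-i}\cup B_{1-j}),\qquad i,j\in\{0,1\}.$$

**Lemma 2.2** *For any two cuts $A$ and $B$, the sides can be numbered so that the following statements hold. Either $W_A=W_B$, or $W_A\subseteq B_0$ and $W_B\subseteq A_0$. The corner $Q_{10}$ has wall $W_A$, and $Q_{01}$ has wall $W_B$. Moreover, one of the following inequalities holds, and the corners occurring in it are cuts.*

(i) $\delta(A)+\delta(B)+\eta\le\delta(Q_{10})+\delta(Q_{01})$, *where $\eta$ counts the edges that cross $A$ or $B$ and have no end in $(A_1\cap B_0)\cup(A_0\cap B_1)$.*

(ii) $\delta(A)+2\delta(B)\le\delta(Q_{10})+\delta(Q_{11})$.

(iii) $2\delta(A)+\delta(B)\le\delta(Q_{01})+\delta(Q_{11})$.

(iv) $\delta(A)+\delta(B)\le\delta(Q_{11})$.

**Proof:** An edge that crosses a corner crosses $A$ or $B$. An edge that crosses both $Q_{10}$ and $Q_{01}$ crosses both $A$ and $B$. An edge that crosses both $Q_{10}$ and $Q_{11}$ crosses $B$. Hence, for any numbering,
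$$c(Q_{10})+c(Q_{01})+\eta\le c(A)+c(B),\qquad c(Q_{10})+c(Q_{11})\le c(A)+2c(B).$$
Similarly $c(Q_{01})+c(Q_{11})\le 2c(A)+c(B)$ and $c(Q_{11})\le c(A)+c(B)$. It remains to compare requirements. Let $a_0,a_1$ and $b_0,b_1$ be critical pairs of $A$ and $B$.

Case 1: $W_A=W_B$. All corners have this wall. By symmetry assume $R(A)\ge R(B)$. If $B$ separates $a_0$ from $a_1$, number its sides so that $a_1\in B_0$. Then both $Q_{10}$ and $Q_{01}$ separate $a_0$ from $a_1$. Otherwise number the sides so that $a_0,a_1\in B_0$ and $b_1\in A_0$. Then $Q_{10}$ separates $a_0$ from $a_1$, and $Q_{01}$ separates $b_0$ from $b_1$. In both cases $R(Q_{10})+R(Q_{01})\ge R(A)+R(B)$, which gives (i).

Case 2: $W_A\ne W_B$. Number the sides so that $W_A\subseteq B_0$ and $W_B\subseteq A_0$. If $W_A=\emptyset$, the numbering of $B$ is still free, and we choose it so that $a_1\in B_0$. If $W_B=\emptyset$, we likewise arrange $b_1\in A_0$.

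The walls of $Q_{10}$, $Q_{01}$ and $Q_{11}$ are now $W_A$, $W_B$ and $\emptyset$. Neither $a_1$ nor $b_1$ lies in a wall. We have the following implications.

- If $a_1\in B_0$, then $R(Q_{10})\ge R(A)$.
- If $a_1\in B_1$, then $W_A\neq\emptyset$, and $R(Q_{11})\ge r(a_0,a_1)\ge2R(A)$ by (1.1).
- If $b_1\in A_0$, then $R(Q_{01})\ge R(B)$.
- If $b_1\in A_1$, then $W_B\ne\emptyset$, and $R(Q_{11})\ge r(b_0,b_1)\ge 2R(B)$.

In each implication the corner separates the critical pair, so it is a cut. If $a_1\in B_0$, we obtain (i) when $b_1\in A_0$ and (ii) when $b_1\in A_1$. If $a_1\in B_1$, we obtain (iii) when $b_1\in A_0$ and (iv) when $b_1\in A_1$. □

When the cuts are written as $(X,X^*)$ and $(Y,Y^*)$, we denote the deficiency of a corner by its first side, as in $\delta[X\cap Y]$. Inequality (i) involves either $X\cap Y$ and $X^*\cap Y^*$, or $X\cap Y^*$ and $X^*\cap Y$. In (ii) and (iii), the two first sides lie in one side of the cut whose coefficient is one.

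## 3 A Polynomial Time Algorithm for EFAP

The algorithm has four steps. With each step we state the property on which it depends. These properties are proved in Sections 4–7.

**Algorithm EF-AUGMENT**

**Input:** An instance of EFAP satisfying (1.1).

**Output:** A smallest feasible set of new edges.

**Step I (Minimal extension):** Compute a minimal extension $\mu_0$ of $G$.

**Property 3.1** *Every minimal extension $\mu$ of $G$ satisfies $\mu(T)=\alpha(G)$.*

**Step II (Edge-splitting):** Split admissible pairs until none is left. Let $e_1,\dots,e_h$ be the edges created. Put $G_j=G+\{e_1,\dots,e_j\}$, and let $\mu_j$ be the extension after $j$ splittings, so that $\mu_j(T)=\alpha(G)-2j$.

Each $\mu_j$ is a minimal extension of $G_j$. Indeed, a smaller one, increased at the ends of $e_1,\dots,e_j$, would be an extension of $G$ smaller than $\mu_0$. Let $U$ be the support of $\mu_h$.

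**Property 3.2** *We have $\mu_h(u)=1$ for all $u\in U$, and the edge set of any spanning tree on $U$ is feasible for $G_h$.*

**Step III (Completion by a tree, or choice of a vertex):** If $|U|\le3$, output $e_1,\dots,e_h$ together with a spanning tree on $U$, and halt. Otherwise choose a vertex $v$ as in the next property.

**Property 3.3** *If $|U|\ge4$, then $|U|\le2\gamma_v(G_h)$ for some $v\in S$.*

**Step IV (Completion in $G-v$):** Let $j$ be the least index with $\mu_j(T)\le2\gamma_v(G_j)$. Apply the next property to $G_j$ and $\mu_j$, and output the resulting edges together with $e_1,\dots,e_j$.

**Property 3.4** *Let $\mu$ be an extension of $G$, and let $v\in S$ satisfy $\mu(T)\le2\gamma_v(G)$. Then a feasible set of $\gamma_v(G)$ edges exists and can be found in polynomial time.*

**Theorem 3.1** *For every instance of EFAP satisfying (1.1), the minimum size of a feasible set is*
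$$\max\{\lceil\alpha(G)/2\rceil,\ \beta(G)\}.$$
*EF-AUGMENT finds such a set in polynomial time, even if multiplicities and requirements are written in binary. It uses $O(n^4)$ maximum flow computations, $O(n+\log r_{\max})$ calls to Frank's algorithm and at most one complete splitting, where $r_{\max}$ is the largest value of $r$.*

**Proof:** The output is feasible by Properties 3.2 and 3.4. Write $\alpha=\alpha(G)$.

If the algorithm halts in Step III, the tree has at most $\lceil|U|/2\rceil$ edges, and $|U|=\alpha-2h$. So at most $\lceil\alpha/2\rceil$ edges are output.

In Step IV the output has $j+\gamma_v(G_j)$ edges. For $j=0$ this is at most $\beta(G)$. For $j>0$, the choice of $j$ gives
$$2\gamma_v(G_j)\le2\gamma_v(G_{j-1})\le\mu_{j-1}(T)-1=\alpha-2j+1,$$
and so $j+\gamma_v(G_j)\le\lceil\alpha/2\rceil$.

Lemma 2.1 now gives optimality and the formula. The running time is accounted for at the ends of Sections 4–7. □

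Take $n\ge3$, $T=S=V$ and $r_v\equiv1$. Then feasibility means meeting $r$ and being biconnected, and $\gamma_v(G)$ is the number of components of $G-v$ minus one. A cut with wall $v$ is deficient exactly when no edge crosses it. Theorem 3.1 is then the formula of [12]. The formula of [2] is the uniform case of the next corollary.

**Corollary 3.1** *If (1.1) holds and all values of all $r_v$ are at least two, then the optimum is $\lceil\alpha(G)/2\rceil$.*

**Proof:** Fix $v\in S$. Restrict a minimal extension of $G$ to $T-v$, and raise one value by one if the total is odd. The result $\mu$ is an extension of $G-v$ for $r_v$.

No component $C$ of $G-v$ has $\mu(C)=1$. Otherwise, by parity, some terminal of $T-v$ lies outside $C$, and then $C$ has deficiency at least two. So Theorem 2.1 applies to $(G-v)^\mu$ and gives $\gamma_v(G)\le\lceil\alpha(G)/2\rceil$. □

## 4 Step I

**Claim 4.1** *Let $(X,X^*)$ and $(Y,Y^*)$ be tight cuts for an extension $\mu$. Then one of the following holds.*

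(a) *$X\cup Y$ is tight.*

(b) *$X\cap Y^*$ and $X^*\cap Y$ are tight, with $\mu(X\cap Y^*)=\mu(X)$ and $\mu(X^*\cap Y)=\mu(Y)$.*

**Proof:** Apply Lemma 2.2, and recall that $\delta(X,X^*)=\mu(X)>0$ and $\delta(Y,Y^*)=\mu(Y)>0$. If (i) holds for $X\cap Y^*$ and $X^*\cap Y$, then
$$\mu(X)+\mu(Y)\le\delta[X\cap Y^*]+\delta[X^*\cap Y]\le\mu(X\cap Y^*)+\mu(X^*\cap Y).$$
Equality must hold throughout, which gives (b).

In every other case we show $\delta[X^*\cap Y^*]\ge\mu(X\cup Y)$. This gives (a), because the second side of this corner is $X\cup Y$.

- If (i) holds for $X\cap Y$ and $X^*\cap Y^*$, use $\delta[X\cap Y]\le\mu(X\cap Y)$.
- In (ii), the two corners cannot lie in $X$, since their deficiencies would sum to at most $\mu(X)$. So they lie in $X^*$, and $\mu(X)+2\mu(Y)\le\mu(Y)+\delta[X^*\cap Y^*]$. Case (iii) is symmetric.
- In (iv), the corner has deficiency at least $\mu(X)+\mu(Y)$, so it lies in neither $X$ nor $Y$. Hence it is $X^*\cap Y^*$. □

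**Proof of Property 3.1:** Clearly $\mu(T)\ge\alpha(G)$. Cover the support of $\mu$ by as few tight sets as possible and, subject to this, with the least sum of cardinalities.

Suppose that two of these sets $X$ and $Y$ meet. In case (a) of Claim 4.1, replacing them by $X\cup Y$ gives a cover with fewer sets. In case (b), replacing them by $X\cap Y^*$ and $X^*\cap Y$ gives a cover with a smaller sum. So the sets are disjoint, and $\mu(T)$ is the sum of the deficiencies of their tight cuts. Hence $\mu(T)\le\alpha(G)$. □

This proof uses (1.1) only through $r\ge2r_v$. In particular, Property 3.1 holds for any nonnegative requirement function when $S=\emptyset$.

We turn to the running time. For any $\mu\ge 0$ and any wall $W$, let $D_W$ be the largest positive value of $\delta(X,X^*)-\mu(X)$ over cuts with wall $W$, or zero if there is none. This is the largest shortfall of $\lambda_{G^\mu-W}$ below $r_W$. It can be read from a Gomory–Hu tree [7], so all the $D_W$ are found with $O(n^2)$ maximum flows.

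Start with $\mu\equiv r_{\max}$. For each terminal $t$ in turn, set $\mu(t)$ to zero and then raise it to $\max_W D_W$. This yields a minimal extension with $O(n^3)$ maximum flows.

## 5 Step II

In this section and in the proof of Property 3.3, we write $G$ and $\mu$ for $G_h$ and $\mu_h$. Thus $\mu$ is minimal, its support is $U$, and no pair is admissible. If no cut is deficient, then $U=\emptyset$ and there is nothing to prove. So let $M\ge1$ be the largest deficiency of a cut.

**Claim 5.1** *For any distinct $u,u'\in U$ there is a cut $(X,X^*)$ with $u,u'\in X$ and $\mu(X)\le\delta(X,X^*)+1$.*

**Proof:** Splitting $u,u'$ lowers $\mu(X)-\delta(X,X^*)$ by two if both vertices lie in $X$. It lowers it by one if one vertex lies in $X$ and the other is the wall. Otherwise it leaves it unchanged.

Since the pair is not admissible, either the claim holds or, say, $u$ lies in the first side of a tight cut $(X,X^*)$ with wall $u'$. In the latter case take a tight set $Y\ni u'$. Alternative (b) of Claim 4.1 fails, because $u'\in Y-X^*$. So $X\cup Y$ is a tight set containing both vertices. □

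**Claim 5.2** *For two cuts of deficiency $M$, inequality (i) of Lemma 2.2 holds with $\eta=0$, and both corners in it have deficiency $M$. If $Z$ is inclusion-minimal among the sides of cuts of deficiency $M$, then every cut of deficiency $M$ has a side containing $Z$.*

**Proof:** Inequalities (ii)–(iv) would give $3M\le2M$ or $2M\le M$. So (i) holds, and it holds with equality.

Apply this to the cut with side $Z$ and another cut $B$ of deficiency $M$. One of the two corners has first side $Z\cap B_0$ or $Z\cap B_1$. By minimality, this side equals $Z$. □

The next proof adapts the maximum-deficiency argument of Bernáth and Király [1] to cuts with walls.

**Claim 5.3** $M=1$.

**Proof:** Let $(Y,Y^*)$ be a cut of deficiency $M$ with $Y$ inclusion-minimal. Let $Z\subseteq Y^*$ be an inclusion-minimal side of a cut of deficiency $M$. Choose $y\in Y\cap U$ and $z\in Z\cap U$, and take $(X,X^*)$ for $y,z$ from Claim 5.1. Put $d=\delta(X,X^*)\ge\mu(X)-1\ge1$.

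Since $y\in X\cap Y$ and $z\in X\cap Y^*$,
$$\mu(X\cap Y)\le\mu(X)-1\le d,\qquad \mu(X\cap Y^*)\le\mu(X)-1\le d. \tag{5.1}$$
Apply Lemma 2.2 with $A=(X,X^*)$ and $B=(Y,Y^*)$.

- Inequalities (ii) and (iv) would give $d+2M\le2M$ and $d+M\le M$.
- In (iii), one corner is $X\cap Y$ or $X\cap Y^*$, so (5.1) would give $2d+M\le d+M$.
- Inequality (i) for $X\cap Y^*$ and $X^*\cap Y$ would give $d+M\le d+(M-1)$, since $X^*\cap Y$ is a proper subset of $Y$.

All of these are impossible. Hence $d+M\le\delta[X\cap Y]+\delta[X^*\cap Y^*]$. By (5.1), $\mu(X\cap Y)=\mu(X)-1$, and the cut $(X\cup Y,X^*\cap Y^*)$ has deficiency $M$.

Since $z\in X$, Claim 5.2 gives $Z\subseteq X\cup Y$, and so $Z\subseteq X-Y$. Therefore $M\le\mu(Z)\le\mu(X-Y)=1$. □

**Proof of Property 3.2:** Each $u\in U$ lies in a tight set $X$, and $\mu(X)=1$ by Claim 5.3. So $\mu(u)=1$, and an inclusion-minimal deficient side inside $X$ contains $u$. By Claim 5.2, $u$ is not the wall of any deficient cut. Consequently,
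$$\text{every deficient cut divides }U\text{ into two nonempty parts.} \tag{5.2}$$
Every spanning tree on $U$ therefore crosses every deficient cut. This suffices, because $M=1$. □

For the running time, note that splitting never increases $\mu(X)-\delta(X,X^*)$. So each pair $u,u'$ needs to be processed only once.

Split the pair $\min\{\mu(u),\mu(u')\}$ times and compute all the $D_W$. Then undo as few of these splittings as possible. The number to undo is the maximum of $D_W$ over the walls equal to $u$ or $u'$, and of $\lceil D_W/2\rceil$ over the other walls. Step II thus uses $O(n^4)$ maximum flows. The sequence $e_1,\dots,e_h$ is stored as $O(n^2)$ blocks of parallel edges.

## 6 Step III

We first prove a lemma about edge-connectivity alone, which is used again in Section 7. Its induction follows Frank's treatment of marginal components [4].

**Lemma 6.1** *Let $H$ be a multigraph with terminal set $T'$, no failing vertices, and a requirement $\rho\ge1$ on all pairs of $T'$. Let $\gamma$ be the optimum of this instance. Let $\nu$ be an extension whose total $\nu(T')$ is even and at least $2\gamma$. Then there is a feasible edge set on $T'$ in which each terminal $t$ has degree $\nu(t)$. Loops are allowed and count twice.*

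**Proof:** We use induction on the number of components. If no component $C$ has $\nu(C)=1$, then no bridge of $H^\nu$ is incident to $s$, and Theorem 2.1 gives the required set.

Otherwise let $\nu(C)=1$, and let $t\in C$ have $\nu(t)=1$. By parity there is a terminal outside $C$. Since $\nu$ is an extension, $\rho=1$ between $C$ and its complement. Also $H$ already meets $\rho$ inside $C$, for otherwise $C$ would be the union of two disjoint deficient sides.

Let $\gamma'$ be the optimum for $H-C$. An optimal solution for $H$ contains an edge from $C$ to some vertex $d\notin C$. Contracting $C$ into $d$ turns this edge into a loop and lowers no edge-connectivity outside $C$. Hence $\gamma'\le\gamma-1$.

The restriction of $\nu$ to $T'-C$ is an extension of $H-C$, and its total is at least $2\gamma-1>2\gamma'$. By Property 3.1 and Lemma 2.1 it is not minimal, so some value $\nu(u)$ can be lowered by one. The new total is even and at least $2\gamma'$. Apply induction to $H-C$ and add the edge $(t,u)$. □

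This construction uses $O(n^3)$ maximum flows and one complete splitting.

We return to the setting of Section 5, where every deficiency is at most one.

**Claim 6.1** *Let $(X,X^*)$ be a deficient cut. Suppose that $X$ is the disjoint union of two sets that both contain terminals and have no edge between them. Then the wall is a vertex adjacent to both sets, and it is the only neighbor of one of them.*

**Proof:** Call the sets $K$ and $K'$, where $K'$ contains a terminal of a critical pair. Put $R=R(X,X^*)$.

The cut $(K',X^*\cup K)$ has requirement at least $R$ and size $R-1-c_G(K,X^*)$. Hence $c_G(K,X^*)=0$. The set $K$ has a neighbor, since otherwise $(K,V-K)$ has deficiency at least two by (1.1). So the wall is a vertex $v$, and $v$ is the only neighbor of $K$.

If $v$ were not adjacent to $K'$, then $(K',V-K')$ would have size $R-1$ and requirement at least $2R$. Its deficiency would be at least $R+1\ge2$. □

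Assume now $|U|\ge4$. By Claims 5.1 and 5.3, each pair $\{t,t'\}\subseteq U$ has a deficient cut with a side that meets $U$ exactly in $\{t,t'\}$. Fix one such cut for each pair. The next claim has a counterpart for uniform requirements in [2], with a different proof.

**Claim 6.2** *All these cuts have the same wall, and this wall is a vertex of $S$.*

**Proof:** It suffices to prove the statement for the cuts $A$ and $B$ of two pairs $\{t_1,t_2\}$ and $\{t_1,t_3\}$. By (5.2) and $|U|\ge 4$, the four sets $U_{ij}=U\cap A_i\cap B_j$ are nonempty and partition $U$. Number the sides as in Claim 5.2, so that $Q_{10}$ and $Q_{01}$ are deficient and $\eta=0$.

The sets $\{t_2\}$ and $\{t_3\}$ are either $U_{00},U_{11}$ or $U_{01},U_{10}$, in some order. So one side of the cut of $\{t_2,t_3\}$ meets $U$ exactly in $U_{00}\cup U_{11}$. Let $Z$ be an inclusion-minimal deficient side with this intersection.

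Apply Claim 5.2 to the cut with side $Z$ and to $Q_{10}$. One of $Z\cap A_1\cap B_0$ and $Z\cap(A_0\cup B_1)$ is a deficient side. The first misses $U$, so it is the second. This set still contains $U_{00}\cup U_{11}$, and minimality gives $Z\subseteq A_0\cup B_1$. Using $Q_{01}$ in the same way gives $Z\subseteq A_1\cup B_0$. Therefore
$$Z=K_0\cup K_1,\qquad\text{where } K_i=Z\cap A_i\cap B_i\supseteq U_{ii}.$$

As $\eta=0$, no edge joins $A_0\cap B_0$ to $A_1\cap B_1$. By Claim 6.1, some $v\in S$ is adjacent to both $K_0$ and $K_1$ and is the only neighbor of one of them. By symmetry let this be $K_0$. Since $v$ is adjacent to $K_1$, we have $v\notin A_0\cap B_0$. By symmetry assume $v\notin A_0$.

Then no edge joins $K_0$ to $A_0-K_0$, and the latter set contains $U_{01}$. By Claim 6.1 the wall of $A$ is adjacent to $K_0$, so $W_A=v$.

Now an edge from $v$ to $K_1$ has no end in $(A_1\cap B_0)\cup(A_0\cap B_1)$. Since $\eta=0$, it does not cross $B$, and so $v\notin B_0$. The argument just given for $A$ then shows $W_B=v$. □

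**Proof of Property 3.3:** Let $v$ be the common wall. Then $v\notin U$ by (5.2), and $\mu$ is an extension of $G-v$ for $r_v$.

Suppose $|U|>2\gamma_v(G)$. Minimal extensions of $G-v$ have total at most $2\gamma_v(G)$, so there is an extension $\nu\le\mu$ of $G-v$ with total exactly $2\gamma_v(G)$. Lemma 6.1 gives an edge set with degrees $\nu$ that meets $r_v$. It is a matching on $U$, and it is nonempty because there are deficient cuts with wall $v$.

Let $(t,t')$ be one of its edges. No edge of the matching crosses the cut of $\{t,t'\}$, which is deficient and has wall $v$. This is a contradiction. □

The vertex $v$ is found with at most $n$ calls to Frank's algorithm.

## 7 Step IV

The point of this step is that an optimal solution for the single graph $G-v$ meets all the other requirements as soon as its degrees are large enough.

**Proof of Property 3.4:** If $\gamma_v(G)=0$, then $\mu=0$ and the empty set is feasible. Otherwise restrict $\mu$ to $T-v$, and raise its values arbitrarily until the total is $2\gamma_v(G)$. Lemma 6.1 gives a set $F$ of $\gamma_v(G)$ edges that meets $r_v$ in $G-v$, and in which each $t\in T-v$ has degree at least $\mu(t)$.

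Let $\delta'$ denote deficiency in $G+F$. No cut with wall $v$ has $\delta'>0$. Since $F$ is optimal for $G-v$, it has no loops, and each of its edges crosses a cut with wall $v$ and $\delta'=0$.

Suppose that some cut has $\delta'>0$. Its wall is not $v$, so $v$ lies in one of its sides. Choose such a cut $A$ with $v\in A_0$ and with $A_0$ inclusion-maximal.

The edges of $F$ have at least $\mu(A_1)\ge\delta_G(A)$ ends in $A_1$, while fewer than $\delta_G(A)$ of them cross $A$. Hence some edge of $F$ has both ends outside $A_0$. Let $B$ be a cut with wall $v$ and $\delta'(B)=0$ that this edge crosses. Then neither side of $B$ is contained in $A_0$.

Apply Lemma 2.2 to $A$ and $B$ in $G+F$. The walls differ, so the lemma's numbering has $v\in A_0$, in agreement with ours. The second sides of $Q_{10}$ and $Q_{11}$ are $A_0\cup B_1$ and $A_0\cup B_0$, and both properly contain $A_0$. By the choice of $A$, neither corner is a deficient cut. Nor is $Q_{01}$, since its wall is $v$.

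So the right-hand side of the inequality given by the lemma is at most zero. Its left-hand side is at least $\delta'(A)>0$. This contradiction shows that $F$ is feasible. □

One splitting lowers $\mu_j(T)$ by two and $\gamma_v(G_j)$ by at most one. Hence $2\gamma_v(G_j)-\mu_j(T)$ is nondecreasing in $j$. Since $h\le n\,r_{\max}$, binary search finds the index in Step IV with $O(\log(n\,r_{\max}))$ calls to Frank's algorithm. This completes the proof of Theorem 3.1.

## 8 NP-Hard Extensions

Both reductions start from the following problem, which is NP-hard by Le and Pfender [14, Theorem 5]. We are given a 2-regular graph $\Gamma$ whose edges are colored with $J$ colors, each used exactly twice, and an integer $K$ with $1\le K\le J$. The question is whether $\Gamma$ has a *rainbow matching* of size $K$, that is, a matching of $K$ edges with distinct colors.

For $E'\subseteq E(\Gamma)$, let $V(E')$ be the set of ends of its edges. In both reductions we show that a rainbow matching of size $K$ exists if and only if $2J$ new edges suffice.

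**Theorem 8.1** *Fix $\varepsilon>0$. If the condition $r_v\le r/2$ in (1.1) is weakened to $r_v\le(1/2+\varepsilon)r$, then EFAP is NP-hard, even for $T=V$ and $|S|=1$.*

**Proof:** Fix an integer $w\ge\max\{12,\,15/(2\varepsilon)\}$. The graph $G$ has two vertices $a,b$ joined by $w$ edges, and the following further vertices and edges.

- Each $u\in V(\Gamma)$ has $w+1$ edges to $a$ and $w$ edges to $b$.
- For each color $i$, a vertex $z_i$ has $w$ edges to $a$ and $w+8$ edges to $b$.
- For each edge $e$ of color $i$, a vertex $x_e$ has four edges to $a$, four to $z_i$, one to $b$, and one to each end of $e$.
- Each of $2J-K$ vertices $y$ has $w$ edges to $a$ and $w+1$ edges to $b$.

Let $S=\{a\}$, and put
$$r(a,b)=c_G(a)+K,\qquad r(x_e,b)=12,\qquad r(z_i,b)=r(y,b)=2w,$$
$$r_a(z_i,b)=w+15,\qquad r_a(y,b)=w+2.$$
All other values of $r$ are two, and all other values of $r_a$ are one. The weakened condition holds by the choice of $w$.

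Suppose that $F$ is feasible and $|F|\le2J$. It has at least $K$ ends at $a$ and at least one at each $x_e$, whose degree is 11. Each $y$ needs a new edge that does not go to $a$. These are $4J$ ends, so there are no others. Hence the $K$ new edges at $a$ go to distinct vertices $x_e$. Let $E'$ be the set of these $e$.

If both edges $e,f$ of color $i$ were in $E'$, only $w+14$ edges would leave $\{z_i,x_e,x_f\}$ in $(G+F)-a$. So the colors in $E'$ are distinct.

Let $X=\{a\}\cup\{x_e\mid e\in E'\}\cup V(E')$. No edge of $F$ leaves $X$. Starting from $\{a\}$, adding a vertex $x_e$ raises $c_G$ by 3. Adding afterwards a vertex $u$ that lies on $d$ edges of $E'$ changes $c_G$ by $1-2d$. Thus
$$c_G(X)=c_G(a)+3K+|V(E')|-4K.$$
The requirement $r(a,b)$ forces $|V(E')|\ge2K$, so $E'$ is a matching.

Conversely, let $E'$ be a rainbow matching of size $K$. Join $a$ to each $x_e$ with $e\in E'$, and match the other $x_e$ to the vertices $y$. This uses $2J$ edges. The following flow from $a$ to $b$ saturates all edges at $a$, and so it meets $r(a,b)$.

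- Each $u$ sends one unit to every adjacent $x_e$ with $e\notin E'$, of which there is at least one. It sends the rest to $b$.
- Each $x_e$ sends four units to its $z_i$ and one to $b$. If $e\notin E'$, it also sends one unit to its partner $y$.
- Each $z_i$ and each $y$ forwards everything to $b$.

Each of the twelve edges at $x_e$ ends at $b$ or at a vertex with at least $w$ edges to $b$, so $r(x_e,b)$ is met. The other values of $r$ are met already in $G$.

Now delete $a$. The graph stays connected, and each $y$ has one extra path to $b$ through its partner. Each $z_i$ has three extra paths through each of its two vertices $x_e$, and a fourth through one with $e\notin E'$. Hence $r_a$ is met. □

**Theorem 8.2** *For every fixed $k\ge4$, EVAP$(r,k)$ is NP-hard, even if $r$ equals $6k-16$ on all pairs but one.*

**Proof:** Put $g=k-3$ and $\ell=6g+2=6k-16$. Take a set $A$ of $g$ vertices and a set $B=\{b_1,b_2,b_3\}$. Join each vertex of $A$ to each vertex of $B$ by $\ell$ edges. Below, edges "to $A$" or "to $B$" are distributed so that every vertex of that set receives at least one.

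- Each $u\in V(\Gamma)$ has $\ell+1$ edges to $A$ and $\ell$ edges to $B$.
- For each edge $e$ of $\Gamma$, a vertex $q_e$ has $\ell$ edges to $A$, $\ell+5g+1$ edges to $B$, and one edge to each end of $e$.
- For each edge $e$ of $\Gamma$, a vertex $x_e$ has $g$ edges to $A$ and $3g+1$ edges to $q_e$.
- For each color $i$, with edges $e$ and $f$, each of two vertices $z_i,z_i'$ has $4g$ edges to $A$ and $g$ edges to each of $x_e,x_f,q_e,q_f$.
- Each of $2J-K$ vertices $y$ has $g$ edges to $A$ and $\ell$ edges to each of $b_1,b_2$.

Let $\Omega=c_G(A)+K$. Join every pair inside $A$, and every pair inside $B$, by $\Omega$ edges. Fix $a\in A$, put $r(a,b_1)=\Omega$, and put $r=\ell$ on all other pairs.

Each $x_e$ has degree $\ell-1$. Each $y$ has exactly $k-1$ neighbors, and so does each set $L_i=\{x_e,x_f,z_i,z_i'\}$.

Suppose that $F$ is a solution with $|F|\le2J$. At least $K$ of its edges leave $A$, and it has an end at each $x_e$. Each $y$ needs a new edge to a non-neighbor, and hence to a vertex outside $A$. Again these $4J$ ends are all the ends of $F$. So the new edges leaving $A$ go to distinct vertices $x_e$, with $e$ in a set $E'$ of size $K$.

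If $E'$ contained both edges of color $i$, then $L_i$ would still have only $k-1$ neighbors. So the colors in $E'$ are distinct.

Let $X$ consist of $A$, all vertices $z_i,z_i'$, the vertices $x_e,q_e$ with $e\in E'$, and $V(E')$. No edge of $F$ leaves $X$. Starting from $A$, adding the vertices $z_i,z_i'$ leaves $c_G$ unchanged. Each pair $\{x_e,q_e\}$ then raises it by $(\ell+5g+3)-(\ell+5g)=3$. Each $u$ on $d$ edges of $E'$ then changes it by $1-2d$. As before, $c_G(X)\ge\Omega$ forces $E'$ to be a matching.

Conversely, let $E'$ be a rainbow matching of size $K$. Join $a$ to each $x_e$ with $e\in E'$, and match the other $x_e$ to the vertices $y$. We check three things.

(1) *The pair $a,b_1$.* A cut that divides $A$ or $B$ has at least $\Omega$ edges, so we may contract both sets. The following flow saturates all $\Omega$ edges leaving $A$.

- Each $z_i$ and $z_i'$ sends $g$ units to each of its four neighbors outside $A$.
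- Each $u$ sends one unit to every adjacent $q_e$ with $e\notin E'$, and the rest to $B$.
- If $e\in E'$, then $x_e$ sends $3g+1$ units to $q_e$. Otherwise it sends $3g-1$ units to $q_e$ and one to its partner.
- Each $q_e$ receives $\ell+5g+1$ units in either case. The vertices $q_e$ and $y$ forward everything to $B$.

(2) *$\ell$-edge-connectivity.* A cut with fewer than $\ell$ edges keeps $A$, $B$ and all vertices $u,q_e,y$ on one side. So its other side lies in $L=\bigcup_iL_i$. Every vertex of $L$ has degree at least $\ell$ and has at least $\min\{4g+2,6g\}\ge\ell/2$ edges to $V-L$. Hence no such cut exists.

(3) *$k$-vertex-connectivity.* Every vertex of $A$ is adjacent to all other vertices, so it suffices to show that $(G+F)-A$ is 3-vertex-connected. The set $C$ consisting of $B$, $V(\Gamma)$ and all $q_e$ induces a 3-vertex-connected graph, since $B$ is a triangle adjacent to all the rest of $C$. It remains to join every other vertex to three distinct vertices of $C$ by paths that share only their first vertex.

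Let $e,f$ be the edges of color $i$, named so that $f\notin E'$, and let $y$ be the partner of $x_f$. We use the following paths.

- From $z_i$: $z_iq_e$, $z_iq_f$ and $z_ix_fyb_1$. The vertex $z_i'$ is treated in the same way.
- From $x_f$: $x_fq_f$, $x_fz_iq_e$ and $x_fyb_1$.
- From $x_e$: $x_eq_e$, $x_ez_iq_f$ and $x_ez_i'x_fyb_1$.

Finally, any vertex $y$ with partner $x_{e'}$ has the paths $yb_1$, $yb_2$ and $yx_{e'}q_{e'}$. □

## 9 Conclusion

We have extended the min-max theorem for biconnectivity and general edge-connectivity requirements to general requirements after the failure of one vertex. The problem is solvable in polynomial time when all requirements between terminals are at least two, and each requirement after a failure is positive and at most half of the corresponding requirement on the intact graph. Unless P = NP, the factor one half is best possible.

For arbitrary $r$, EVAP$(r,k)$ is polynomially solvable for $k=2$ by [12] and NP-hard for every fixed $k\ge4$ by Theorem 8.2. We have not settled $k=3$. It would also be of interest to reduce the number of maximum flow computations in Step II, perhaps by the methods of [6] or [9]. Many other variants of the problem are surveyed in [8].

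## References

[1] A. Bernáth and T. Király, A new approach to splitting-off, *Combinatorica* 32 (2012), 373–401.

[2] O. Durand de Gevigney and Z. Szigeti, On $(2k,k)$-connected graphs, arXiv:1207.5357.

[3] K. P. Eswaran and R. E. Tarjan, Augmentation problems, *SIAM J. Comput.* 5 (1976), 653–665.

[4] A. Frank, Augmenting graphs to meet edge-connectivity requirements, *SIAM J. Discrete Math.* 5 (1992), 25–53.

[5] A. Frank, On a theorem of Mader, *Discrete Math.* 101 (1992), 49–57.

[6] H. N. Gabow, Efficient splitting off algorithms for graphs, *Proc. 26th ACM Symposium on Theory of Computing* (1994), 696–705.

[7] R. E. Gomory and T. C. Hu, Multi-terminal network flows, *J. SIAM* 9 (1961), 551–570.

[8] Z. Szigeti, Edge-connectivity augmentations of graphs and hypergraphs, in *Research Trends in Combinatorial Optimization*, Springer, 2009.

[9] F. Hörsch and Z. Szigeti, The $(2,k)$-connectivity augmentation problem: Algorithmic aspects, arXiv:2004.08645.

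[10] T. Hsu and M. Kao, Optimal bi-level augmentation for selectively enhancing graph connectivity with applications, *Proc. COCOON* (1996).

[11] T. Ishii, H. Nagamochi and T. Ibaraki, Minimum augmentation of a multigraph to an $\ell$-edge and 3-vertex connectivity multigraph, Technical Report 2000-006, Department of Applied Mathematics and Physics, Kyoto University, 2000.

[12] T. Ishii, H. Nagamochi and T. Ibaraki, Multigraph augmentation under biconnectivity and general edge-connectivity requirements, *Networks* 37 (2001), 144–155.

[13] B. Jackson and T. Jordán, Independence free graphs and vertex connectivity augmentation, *J. Combin. Theory Ser. B* 94 (2005), 31–77.

[14] V. B. Le and F. Pfender, Complexity results for rainbow matchings, *Theoret. Comput. Sci.* 524 (2014), 27–33; arXiv:1312.7253.

[15] W. Mader, A reduction method for edge-connectivity in graphs, *Ann. Discrete Math.* 3 (1978), 145–164.

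[16] H. Nagamochi and T. Ishii, On the minimum local-vertex-connectivity augmentation in graphs, *Discrete Appl. Math.* 129 (2003), 475–486.

[17] L. A. Végh, Augmenting undirected node-connectivity by one, *SIAM J. Discrete Math.* 25 (2011), 695–718.

[18] T. Watanabe and A. Nakamura, Edge-connectivity augmentation problems, *J. Comput. System Sci.* 35 (1987), 96–144.
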